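\documentclass[reqno,a4paper]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb R}
\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\X}{\mathcal X}
\newcommand{\M}{\mathcal M}
\newcommand{\W}{\mathcal W}
\newcommand{\K}{\mathcal K}
\newcommand{\one}{\mathbf 1}

\begin{document}

\title[An integral test for Bayesian Wasserstein barycenters]{An Integral Test for the Consistency of Bayesian Wasserstein Barycenters}
\author{Claude}
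\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a sharp condition on the prior under which the posterior law and its Wasserstein barycenter converge to the true model in the $p$-Wasserstein distance. It replaces the uniform exponential moment bound of Backhoff-Veraguas, Fontbona, Rios and Tobar, who asked how that bound could be relaxed. The condition weighs the prior mass of Kullback-Leibler balls against the tails of the models, through a non-increasing function $\rho$. On any Polish space, consistency holds almost surely if $\rho$ is integrable, and in probability if $t\rho(t)\to0$. Both tests are exact: if a regular bound on the mass and a bound on the tails fail one of them, then at every true density on $\R^q$ some prior obeying these bounds is inconsistent in the corresponding sense, and so is its barycenter. We deduce optimal moment conditions on the prior model average, characterize the convex model spaces on which Kullback-Leibler support suffices, and show that the barycenter can converge when the Bayesian model average does not.
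\end{abstract}

\maketitle

\section*{Introduction}

Let $\Pi$ be a prior on a set $\M$ of probability distributions, or models, on a metric space $(\X,d)$, and let $\Pi_n$ be the posterior after $n$ observations. Backhoff-Veraguas, Fontbona, Rios and Tobar \cite{BFRT} proposed to select a model by minimizing
\[
\M\ni\nu\mapsto\int W_p(m,\nu)^p\,\Pi_n(dm),
\]
and called a minimizer $\hat m^n_p$ a \emph{Bayesian Wasserstein barycenter} (BWB). Their main consistency result \cite[Theorem 3.24]{BFRT} concerns i.i.d.\ data from a law $m_0$ in the Kullback-Leibler support of $\Pi$, on a locally compact geodesic space. It states that if
\begin{equation}\label{eq:exp}
\sup_{m\in\operatorname{supp}(\Pi)}\int e^{\lambda_0d(x,x_0)^p}m(dx)<\infty\quad\text{for some }\lambda_0>0,\ x_0\in\X,
\end{equation}
then almost surely the posterior is consistent in the $p$-Wasserstein topology, $W_p(\Pi_n,\delta_{m_0})\to0$, and $W_p(\hat m^n_p,m_0)\to0$. Condition \eqref{eq:exp} fails already for a Gaussian prior on a Gaussian mean, and its relaxation is posed as a question in \cite[Remark 3.26]{BFRT}.

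Several other sufficient conditions are known. Chae, De Blasi and Walker \cite[Theorem 2.2]{CDW} obtain posterior consistency in probability on the real line, assuming that the \emph{posterior} concentrates on models whose moments of some order larger than $p$ are uniformly bounded. A related hypothesis on the posterior appears in \cite[Corollary 3.19]{BFRT}. For $p=2$ and Euclidean data, Passeggeri, Shenoy and Ye \cite[Theorem 5.12]{PSY} add tightness of quadratic tails and uniform integrability to the hypotheses of Schwartz' theorem \cite{Schwartz}. Requadt, Li and Munk \cite[Proposition 2]{RLM} prove that the BWB converges in probability in regular parametric models. Our goal is to determine exactly how much must be asked of the tails of the \emph{prior}, given the mass it puts near $m_0$. To our knowledge no such threshold was known.

In Section \ref{sec:setting} we fix the framework and place the three conclusions of \cite{BFRT} on one scale. They follow from consistency of order $r=0$ (the posterior), $r=p-1$ (the barycenter) and $r=p$ (the distance $W_p(\Pi_n,\delta_{m_0})$).

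In Section \ref{sec:main} we prove the main theorem. Let $\pi(\eps)$ be the prior mass of the Kullback-Leibler ball of radius $\eps$ around $m_0$, and $\tau_t(m)=\int(d(x,x_0)^p-t)_+\,m(dx)$. For a tolerance $\kappa>0$ put
\[
T(t)=\int_{\{\tau_t>\kappa\}}\tau_t(m)^{r/p}\,\Pi(dm),\qquad
\rho(t)=\inf\{\eps>0:\ t\eps\,\pi(\eps)\ge T(t)\}.
\]
We show that consistency of order $r$ holds
\[
\text{almost surely if }\int_1^\infty\rho(t)\,dt<\infty,\qquad\text{in probability if }\ t\rho(t)\to0,
\]
these conditions being required for each $\kappa$. Under \eqref{eq:exp} the function $\rho$ vanishes for large $t$. The theorem needs no entropy bound, no hypothesis on the posterior, and no moment of $m_0$ beyond the $p$-th.

Section \ref{sec:sharp} contains the converse. Take a lower bound for $\pi$ and an upper bound for $T$ that fail one of the two tests. Under a concavity condition on the first bound, we construct at any prescribed $m_0$ a prior that obeys both bounds, and for which all three conclusions fail in the corresponding sense. We also show that the order $p-1$ cannot be lowered for the barycenter.

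Lastly, Section \ref{sec:conditions} turns the tests into explicit conditions. For instance, if $\pi(\eps)\ge c\eps^a$, a finite moment of order $p(1+a)$ of the prior model average gives all three conclusions in probability. No lower order does, and almost sure convergence costs a logarithmic factor whose critical exponent is $a$.

\smallskip
{\bf Notation:}
\begin{itemize}
\item We fix $x_0\in\X$ and write $\psi(x)=d(x,x_0)^p$, $m(f)=\int f\,dm$ and $\tau_t(m)=m((\psi-t)_+)$.
\item $\W_p(\X)$ is the set of probability measures with $m(\psi)<\infty$. Its elements having a density with respect to a reference measure $\lambda$ form the set $\W_{p,ac}(\X)$. Densities are written $m(x)$ and are chosen jointly measurable in $(m,x)$.
\item $\PP$ and $\EE$ refer to an i.i.d.\ sample $x_1,x_2,\dots$ from $m_0$.
\item A \emph{setwise neighborhood} of $m_0$ is a set $\{m:|m(f_i)-m_0(f_i)|<c,\ i\le N\}$ with $c>0$ and $f_1,\dots,f_N$ bounded and Borel. Every weak neighborhood contains one.
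\item $A\lesssim B$ means $A\le CB$ with $C$ independent of the running variables.
\end{itemize}

\section{Posterior laws and Wasserstein barycenters}\label{sec:setting}

We work in the following framework, which contains that of \cite[Theorem 3.24]{BFRT}.

\begin{assumption}\label{ass}
$(\X,d)$ is a complete separable metric space with a $\sigma$-finite Borel measure $\lambda$, and $p\ge1$. The prior $\Pi$ is concentrated on a model space $\M\subseteq\W_{p,ac}(\X)$. The law $m_0\in\W_{p,ac}(\X)$ lies in the Kullback-Leibler support of $\Pi$, that is,
\[
\pi(\eps):=\Pi\big(m:D_{KL}(m_0\|m)\le\eps\big)>0\quad\text{for all }\eps>0,
\]
where $D_{KL}(m_0\|m)=\int\log(m_0/m)\,dm_0$.
\end{assumption}

The posterior is
\[
\Pi_n(dm)=\frac{L_n(m)\,\Pi(dm)}{Z_n},\qquad L_n(m)=\prod_{i=1}^n\frac{m(x_i)}{m_0(x_i)},\qquad Z_n=\int L_n\,d\Pi .
\]
We have $\EE L_n(m)\le1$, so $Z_n<\infty$ a.s., and $Z_n>0$ a.s.\ by Lemma \ref{lem:denominator} below. The Bayesian model average (BMA) is the measure $\int m\,\Pi_n(dm)$.

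A \emph{BWB over} a set $\mathcal N\subseteq\W_p(\X)$ is a minimizer $\hat m_p^n$ of $\nu\mapsto\int W_p(m,\nu)^p\Pi_n(dm)$ over $\mathcal N$, with finite value. Conditions for existence are given in \cite{LL} and \cite[Theorem 3.7]{BFRT}. Our statements apply to every minimizer, whenever there is one.

\begin{definition}
Let $r\in[0,p]$. The prior is \emph{$r$-consistent} at $m_0$ almost surely (resp.\ in probability) if, for every $\delta>0$,
\[
I_n^r(\delta):=\int_{\{W_p(m,m_0)>\delta\}}W_p(m,m_0)^r\,\Pi_n(dm)\longrightarrow0
\]
almost surely (resp.\ in probability).
\end{definition}

Consistency of order $r$ implies that of every lower order. Order $0$ is posterior consistency in the $p$-Wasserstein topology. Order $p$ is equivalent to
\[
W_p(\Pi_n,\delta_{m_0})^p=\int W_p(m,m_0)^p\,\Pi_n(dm)\to0,
\]
and by convexity of $W_p^p$ it implies that the BMA converges to $m_0$ in $W_p$. The barycenter needs one order less. This is an instance of a known feature of Fr\'echet means, see \cite{Schotz,Jaffe}; the short proof is in Appendix \ref{app:bary}.

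\begin{lemma}\label{lem:bary}
Let $\hat m_p^n$ be a BWB over a set containing $m_0$. If $I_n^{p-1}(\delta)<\delta^{p-1}/(3p+1)$, then $W_p(\hat m^n_p,m_0)\le3\delta$. Hence $(p-1)$-consistency implies $W_p(\hat m_p^n,m_0)\to0$, in the same mode of convergence.
\end{lemma}

\section{Prior mass, tails and Bayesian consistency}\label{sec:main}

\subsection{The integral test}

We define the central object in a form localized near $m_0$.

\begin{definition}\label{def:rho}
Let $r\in[0,p]$ be such that $\int W_p(m,m_0)^r\Pi(dm)<\infty$. Given $\kappa\in(0,1]$ and a setwise neighborhood $U$ of $m_0$, the \emph{tail function} and the \emph{critical radius} of order $r$ are, for $t\ge1$,
\begin{align}
T(t)&:=\int_{U\cap\{\tau_t>\kappa\}}\tau_t(m)^{r/p}\,\Pi(dm),\notag\\
\rho(t)&:=\inf\{\eps>0:\ t\eps\,\pi(\eps)\ge T(t)\}.\label{eq:rho}
\end{align}
\end{definition}

Since $\tau_t(m)\le W_p(m,\delta_{x_0})^p$, the function $T$ is finite, and it is non-increasing. As $\eps\pi(\eps)$ increases to infinity, $\rho$ is also finite and non-increasing, and
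\begin{equation}\label{eq:rho2}
T(t)\le t\eps\,\pi(\eps)\quad\text{whenever }\eps>\rho(t).
\end{equation}

\begin{theorem}\label{thm:main}
Let Assumption \ref{ass} hold, and let $r\in[0,p]$ satisfy $\int W_p(m,m_0)^r\Pi(dm)<\infty$.
\begin{itemize}
\item[a)] If for each $\kappa\in(0,1]$ there is $U$ such that $\int_1^\infty\rho(t)\,dt<\infty$, then $\Pi$ is $r$-consistent at $m_0$ almost surely.
\item[b)] If for each $\kappa\in(0,1]$ there is $U$ such that $t\rho(t)\to0$ as $t\to\infty$, then $\Pi$ is $r$-consistent at $m_0$ in probability.
\end{itemize}
In the respective mode of convergence, the posterior is thus consistent in the $p$-Wasserstein topology. If $r\ge p-1$, then $W_p(\hat m_p^n,m_0)\to0$ for the BWB over any set containing $m_0$. If $r=p$, then $W_p(\Pi_n,\delta_{m_0})\to0$.
\end{theorem}

We comment on the hypotheses and on the method before giving the proof.

\begin{remark}
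Under \eqref{eq:exp} we have $\sup_{m\in\operatorname{supp}(\Pi)}\tau_t(m)\to0$. Then $T$ and $\rho$ vanish for large $t$, and part a) with $r=p$ gives \cite[Theorem 3.24]{BFRT}.
\end{remark}

\begin{remark}
A model can change the $p$-th moment of $m_0$ by a fixed amount by moving a mass $1/t$ to the region where $\psi\approx t$. About $t$ observations are needed to detect this. Until then the posterior can be misled in two ways. The likelihood of the Kullback-Leibler ball of radius $\eps$ may drop, which has probability $O(t\eps)$. Or the integrated likelihood of the wrong models may climb to the level $\pi(\eps)$, which has probability $O(T(t)/\pi(\eps))$. The critical radius balances these two quantities.
\end{remark}

\begin{remark}
Bounding the numerator and the denominator of the posterior separately goes back to Schwartz \cite{Schwartz}. Comparing the prior mass of shells with that of Kullback-Leibler balls is a device of Ghosal, Ghosh and van der Vaart \cite{GGV}, and martingale proofs of consistency were developed by Walker \cite{Walker}. For a Dirichlet mixture prior, \cite[Section 5.2]{CDW} controls moderate scales by the data and remote ones by the prior, as we do in Step 4 below. The almost sure threshold comes from using, at each scale, estimates that hold for all sample sizes at once.
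\end{remark}

\subsection{Bounds on integrated likelihoods}

Assumption \ref{ass} is in force for the rest of this section.

\begin{lemma}\label{lem:denominator}
For all $\eps,\alpha>0$,
\[
\PP\big(Z_n\ge\pi(\eps)e^{-1-n\alpha}\text{ for all }n\ge1\big)\ge1-9\eps/\alpha .
\]
\end{lemma}

\begin{proof}
We may assume $\eps\le\alpha/3$. Let $\Gamma$ be $\Pi$ conditioned on $\{D_{KL}(m_0\|m)\le\eps\}$, and set
\[
Y_i=\int\log\frac{m_0(x_i)}{m(x_i)}\,\Gamma(dm).
\]
These variables are i.i.d.\ and integrable, because $\log_+(m/m_0)\le m/m_0$. We have $\EE Y_1\le\eps$, and Jensen's inequality gives
\[
\EE e^{-Y_1}\le1,\qquad Z_n\ge\pi(\eps)e^{-(Y_1+\dots+Y_n)}.
\]
Thus $\phi(y)=e^{-y}-1+y$ satisfies $\EE\phi(Y_1)\le\eps$. The ratio $\phi(y)/y^2=\int_0^1(1-v)e^{-vy}dv$ is decreasing, $\phi(y)/y$ is increasing for $y>0$, and $\phi(1)=1/e$. With $Y_i'=Y_i\one_{\{Y_i\le1\}}$ and $Y_i''=Y_i\one_{\{Y_i>1\}}$ we obtain
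\[
\EE(Y_1')^2+\EE Y_1''\le e\,\eps .
\]
The H\'ajek-R\'enyi inequality \cite{HR} states that $\PP(\exists n:|\xi_1+\dots+\xi_n|>c_n)\le\sum_n\EE\xi_n^2/c_n^2$, for independent centered $\xi_n$ and positive non-decreasing $c_n$. Hence
\[
\PP\Big(\exists n:\sum_{i\le n}(Y_i'-\EE Y_i')>1+\frac{n\alpha}3\Big)\le\sum_{n\ge1}\frac{\EE(Y_1')^2}{(1+n\alpha/3)^2}\le\frac3\alpha\EE(Y_1')^2 .
\]
Doob's inequality for the reverse martingale of sample means gives
\[
\PP\Big(\exists n:\sum_{i\le n}Y_i''>\frac{n\alpha}3\Big)\le\frac3\alpha\EE Y_1''.
\]
These two events have total probability at most $3e\eps/\alpha\le9\eps/\alpha$. Since $\EE Y_1'\le\eps\le\alpha/3$, outside them $Y_1+\dots+Y_n\le1+n\alpha$ for all $n$.
\end{proof}

\begin{lemma}\label{lem:numerator}
Let $\Phi\ge0$ be $\Pi$-integrable and $g\ge0$ be bounded and Borel. If $m(e^{-g})\le e^{-b}$ for all $m$ in a measurable set $C$, then
\[
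\exp\Big(nb-\sum_{i\le n}g(x_i)\Big)\int_C\Phi L_n\,d\Pi,\qquad n\ge0,
\]
is a non-negative supermartingale with initial value $\int_C\Phi\,d\Pi$.
\end{lemma}

\begin{proof}
Use Fubini's theorem and $\EE\big[e^{-g(x_n)}m(x_n)/m_0(x_n)\big]\le m(e^{-g})$.
\end{proof}

We combine this with Ville's inequality, $\PP(\sup_nN_n\ge\eta)\le N_0/\eta$ for a non-negative supermartingale with constant $N_0$. A first consequence is Schwartz' theorem with an integrable weight. The argument is standard and is recalled in Appendix \ref{app:schwartz}.

\begin{lemma}\label{lem:schwartz}
If $\Phi\ge0$ is $\Pi$-integrable and $V$ is a setwise neighborhood of $m_0$, then $\int_{V^c}\Phi\,d\Pi_n\to0$ a.s.
\end{lemma}

\subsection{Convergence to the true model}

\begin{proof}[Proof of Theorem \ref{thm:main}]
By Section \ref{sec:setting}, only a) and b) need proof. Fix $\delta>0$. Choose $\kappa\in(0,1]$ with $3\cdot2^p\kappa\le\delta^p$, the corresponding $U$, and $R\ge1$ with $\tau_R(m_0)<\kappa/8$. Put
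\[
\Phi=\tau_R^{r/p},\qquad X_n(C)=\int_C\Phi\,d\Pi_n,\qquad B=\{m\in\M\cap U:\tau_R(m)>2\kappa\}.
\]

\emph{Step 1: it suffices to show that $X_n(B)\to0$.}
Let $w(m)$ be the optimal cost of transporting $m$ to $m_0$ for the cost function $d^p\wedge2^pR$. From $d(x,y)^p\le2^{p-1}(\psi(x)+\psi(y))$ we get
\[
d(x,y)^p\le\big(d(x,y)^p\wedge2^pR\big)+2^{p-1}\big[(\psi(x)-R)_++(\psi(y)-R)_+\big],
\]
and so $W_p(m,m_0)^p\le w(m)+2^{p-1}(\tau_R(m)+\tau_R(m_0))$. The Wasserstein distance of the bounded metric $d\wedge2R^{1/p}$ metrizes weak convergence \cite[Corollary 6.13]{Villani}. Therefore $U\cap\{w<\kappa\}$ contains a setwise neighborhood $V$ of $m_0$, on which $W_p(m,m_0)^p\le2^p(\kappa+\tau_R(m))$. If $m\in\M\cap V$ and $W_p(m,m_0)>\delta$, it follows that $m\in B$ and $W_p(m,m_0)^p\le2^{p+1}\tau_R(m)$. Thus
\[
I_n^r(\delta)\le\int_{V^c}W_p(m,m_0)^r\,\Pi_n(dm)+2^{p+1}X_n(B),
\]
and the first term tends to $0$ a.s.\ by Lemma \ref{lem:schwartz}.

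\emph{Step 2: decomposition into shells.}
For integers $j$ with $2^j\ge R$ define
\[
\eps_j=\rho(2^j)+4^{-j},\qquad\beta_j=2^j\eps_j,\qquad\alpha_j=\kappa2^{-j-4},
\]
\[
f_j=(\psi\wedge2^j-R)_+,\qquad C_j=\{m\in B:\tau_{2^j}(m)>\tau_R(m)/2\}.
\]
Since $\rho$ is monotone, $\sum_j\beta_j<\infty$ in case a). In case b), $\beta_j\to0$. The sets $C_j$ decrease to the empty set. On $C_j$ we have $\tau_{2^j}>\kappa$ and $\Phi\le2\tau_{2^j}^{r/p}$, so \eqref{eq:rho2} yields
\begin{equation}\label{eq:mass}
\int_{C_j}\Phi\,d\Pi\le2T(2^j)\le2\beta_j\pi(\eps_j).
\end{equation}
On the other hand,
\begin{equation}\label{eq:visible}
m(f_j)=\tau_R(m)-\tau_{2^j}(m)>\kappa\quad\text{for }m\in B\setminus C_j,
\end{equation}
while $m_0(f_j)<\kappa/8$. By Lemma \ref{lem:schwartz},
\begin{equation}\label{eq:fixedJ}
X_n(B\setminus C_J)\to0\quad\text{a.s., for each fixed }J.
\end{equation}

The function $g_j=2^{-j-1}f_{j+1}$ takes values in $[0,1]$. For $m\in C_j\setminus C_{j+1}$, \eqref{eq:visible} gives $m(e^{-g_j})\le1-m(g_j)/2\le e^{-4\alpha_j}$. By Lemma \ref{lem:numerator} and \eqref{eq:mass},
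\[
N_n^j=\frac1{\pi(\eps_j)}\exp\Big(4n\alpha_j-\sum_{i\le n}g_j(x_i)\Big)\int_{C_j\setminus C_{j+1}}\Phi L_n\,d\Pi
\]
is a non-negative supermartingale with $N_0^j\le2\beta_j$. Consider the events
\[
G_n=\Big\{\sum_{i\le n}(\psi(x_i)-R)_+\le\frac{n\kappa}8\Big\},\qquad
F_j=\big\{Z_n\ge\pi(\eps_j)e^{-1-n\alpha_j}\text{ for all }n\big\}.
\]
By the law of large numbers, a.s.\ $G_n$ holds for all large $n$. By Lemma \ref{lem:denominator}, $\PP(F_j^c)\le144\beta_j/\kappa$. On $G_n$ we have $\sum_{i\le n}g_j(x_i)\le n\alpha_j$ for all $j$ simultaneously, and hence
\begin{equation}\label{eq:shell}
X_n(C_j\setminus C_{j+1})\le e^{1-2n\alpha_j}N_n^j\quad\text{on }G_n\cap\{Z_n\ge\pi(\eps_j)e^{-1-n\alpha_j}\}.
\end{equation}

\emph{Step 3: proof of a).}
On $G_n\cap\bigcap_{j\ge J}F_j$ we have $X_n(C_J)\le e\sum_{j\ge J}N_n^j$. The last sum is a non-negative supermartingale. Ville's inequality and \eqref{eq:fixedJ} give, for every $\eta>0$,
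\[
\PP\Big(\limsup_nX_n(B)>e\eta\Big)\le\Big(\frac{144}\kappa+\frac2\eta\Big)\sum_{j\ge J}\beta_j .
\]
Letting $J\to\infty$ shows that $X_n(B)\to0$ a.s.

\emph{Step 4: proof of b).}
Fix $J$ and let $\beta=\sup_{j\ge J}\beta_j$. For large $n$, define $k>J$ by $2^k\le n<2^{k+1}$. Let $j^*$ be a deterministic index maximizing $\pi(\eps_j)e^{-n\alpha_j}$ over $J\le j\le k$. On the single event $F_{j^*}$, the lower bound on $Z_n$ in \eqref{eq:shell} holds for all these $j$. Since $n\alpha_k\le1$, on $G_n\cap F_{j^*}$ we get
\[
X_n(C_J)\le e\sum_{j=J}^{k-1}e^{-2n\alpha_j}N_n^j+\frac{e^2}{\pi(\eps_k)}\int_{C_k}\Phi L_n\,d\Pi .
\]
Here $\sum_{j<k}e^{-2n\alpha_j}\le\sum_{j<k}(2n\alpha_j)^{-1}\le8/\kappa$. By \eqref{eq:mass}, the right-hand side has expectation at most $2\beta(8e/\kappa+e^2)\le60\beta/\kappa$. Markov's inequality and \eqref{eq:fixedJ} give
\[
\limsup_n\PP\big(X_n(B)>2\eta\big)\le\Big(144+\frac{60}\eta\Big)\frac\beta\kappa ,
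\]
and we let $J\to\infty$.
\end{proof}

\section{Sharpness of the criterion}\label{sec:sharp}

\subsection{A converse to the integral test}

We show that no weaker relation between $\pi$ and $T$ guarantees any of the conclusions of Theorem \ref{thm:main}.

\begin{definition}
A \emph{regular mass profile} is a continuous, strictly increasing function $\pi_0:(0,1]\to(0,1]$ such that $v\mapsto\log\pi_0(e^v)$ is concave. We set $\pi_0(\eps)=\pi_0(1)$ for $\eps>1$.
\end{definition}

The usual parametric and nonparametric bounds are of this kind: $\eps^a$, $\exp(-C\log^s(1/\eps))$ with $s\ge1$, and $\exp(-C\eps^{-\gamma})$.

\begin{theorem}\label{thm:converse}
Let the complete separable space $\X$ be connected and unbounded, and let $\lambda$ be atomless with full support (e.g.\ Lebesgue measure on $\R^q$). Let $m_0\in\W_{p,ac}(\X)$ be arbitrary. Given a regular mass profile $\pi_0$ and a non-increasing $T_0:[1,\infty)\to(0,\infty)$, define $\rho_0$ from $\pi_0,T_0$ as in \eqref{eq:rho}, and suppose that
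\[
\int_1^\infty\rho_0(t)\,dt=\infty .
\]
Then there are a model space $\M\subseteq\W_{p,ac}(\X)$ containing $m_0$, compact in total variation and bounded in $W_p$, a prior $\Pi$ on $\M$, and events $E_n$, with the following properties.
\begin{itemize}
\item[i)] $\pi(\eps)\ge\pi_0(\eps)$ for small $\eps$. For every $r,\kappa,U$ we have $T(t)\le T_0(t)$ for large $t$. Also, $\int\tau_t\,d\Pi\le\tau_t(m_0)+T_0(t)$ for large $t$.
\item[ii)] On $E_n$ we have $\Pi_n(m:W_p(m,m_0)\ge1/4)\ge1/2$, and every BWB over a set containing $\M$ satisfies $W_p(\hat m_p^n,m_0)\ge1/4$.
\item[iii)] Almost surely, $E_n$ occurs for infinitely many $n$.
\item[iv)] If $\limsup_{t\to\infty}t\rho_0(t)>0$, then $\limsup_n\PP(E_n)>0$.
\end{itemize}
\end{theorem}

\begin{remark}
Since $\rho_0$ is monotone, $\limsup t\rho_0(t)>0$ already forces the integral to diverge. Consider the class of priors in $\W_p(\W_p(\X))$ obeying the bounds on $\pi$ and $T$ in i). By Theorems \ref{thm:main} and \ref{thm:converse}, each of the three conclusions of \cite{BFRT} holds a.s.\ throughout this class \emph{if and only if} $\rho_0$ is integrable. It holds in probability throughout the class \emph{if and only if} $t\rho_0(t)\to0$. This is the sense in which the tests are exact. We do not claim that they are necessary for each individual prior, nor do we prove a converse for irregular mass profiles.
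\end{remark}

\begin{remark}
Given any positive $T_0$, there is a regular $\pi_0$ with $\pi_0(1/t)<T_0(t)$ for all $t\ge1$, because a locally bounded function on $[0,\infty)$ has a convex increasing majorant. Then $\rho_0(t)\ge1/t$. So no positive tail bound, however small, suffices under Kullback-Leibler support alone. Taking $m_0$ with bounded support, we see that the supremum in \eqref{eq:exp} cannot be replaced by a prior average.
\end{remark}

\begin{remark}
Sending a small mass far away is the mechanism of the counterexample in \cite[Section 2]{CDW}, where the prior depends on $n$. A fixed prior with thin Kullback-Leibler balls appears in the Hellinger counterexample of \cite{BSW}. To reach the threshold we use rare sets $A_k$: one observation in $A_k$ both raises the likelihood of a wrong model and lowers that of the good ones.
\end{remark}

\begin{proof}[Proof of Theorem \ref{thm:converse}]
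\emph{Step 1: choice of scales.}
For $k\ge1$ let $\pi_k=\pi_0(e^{-k})$, and let $s_k$ be the right derivative of $\log\pi_0(e^v)$ at $v=-k$. Then $s_k$ is non-decreasing, $a:=s_1>0$, and by concavity
\begin{equation}\label{eq:tangent}
\pi_0(u)\le\pi_k(ue^k)^{s_k}\quad\text{for all }u>0.
\end{equation}
The function $\rho_0$ is positive, non-increasing and tends to $0$. For large $k$ put
\[
t_k^*=\sup\{t\ge1:\rho_0(t)>e^{-k}\},\qquad t_k=\tfrac12\min\{t_k^*,e^k\},\qquad b_k=t_ke^{-k}\le\tfrac12 .
\]
The $t_k^*$ are finite and increase to infinity, and so do the $t_k$. As $\rho_0(t_k)>e^{-k}$,
\begin{equation}\label{eq:room}
b_k\pi_k<T_0(t_k).
\end{equation}
The layer-cake formula and $\int\rho_0=\infty$ give $\sum_kt_k^*e^{-k}=\infty$, whence $\sum_kb_k=\infty$. If $e^{-k}<\rho_0(t)\le e^{1-k}$, then $t_k^*e^{-k}\ge t\rho_0(t)/e$. So $\limsup b_k>0$ under the hypothesis of iv).

Fix $R\ge1$ such that $S=\{\psi\le R\}$ has $m_0(S)>1/2$. Choose $k_0\ge2$ so that, for $k\ge k_0$, we have $t_k\ge\max\{4R,4/a\}$ and
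\begin{equation}\label{eq:far}
m(\psi>t_k/2)\ge1/t_k\quad\Longrightarrow\quad W_p(m,m_0)\ge3/8 .
\end{equation}
To see that this is possible, take $y>0$ such that the $1$-Lipschitz function $f=(d(\cdot,x_0)-y)_+$ has $\|f\|_{L^p(m_0)}\le1/16$. For $m$ as in \eqref{eq:far},
\[
W_p(m,m_0)\ge\|f\|_{L^p(m)}-\|f\|_{L^p(m_0)}\ge2^{-1/p}-yt_k^{-1/p}-1/16 .
\]

We keep only the scales in
\[
\K=\{k\ge k_0:\ b_l\le e^{a(l-k)/2}b_k\text{ for all }l\ge k\}.
\]
For each $k\ge k_0$, the maximum of $b_le^{-al/2}$ over $l\ge k$ is attained at some $k'\in\K$, and $b_k\le e^{-a(k'-k)/2}b_{k'}$. Therefore $\sum_{k\in\K}b_k=\infty$, and in case iv) also $\limsup_{k\in\K}b_k>0$. From now on $k,l\in\K$.

Let $c_1=(1-e^{-a/2})/2$ and $w_k=c_1b_k\pi_k$. By \eqref{eq:tangent}, $\pi_l\le\pi_ke^{-s_k(l-k)}$. Summing geometric series and using \eqref{eq:room}, we find
\begin{equation}\label{eq:weights}
\sum_{l\ge k}w_l\le\tfrac12b_k\pi_k\le\tfrac12T_0(t_k),\qquad\sum_{l>k}w_l\le\pi_ke^{-s_k}.
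\end{equation}

\emph{Step 2: the prior.}
Set
\[
\Delta=2(m_0(\psi)+R+1)^{1/p},\qquad\theta=\tfrac12(8\Delta)^{-p},\qquad c=\min\{1/14,\ \theta ac_1/12\}.
\]
As $c\le a$, we have $\sum_kce^{-k}/s_k<1/4$. Since $m_0$ is atomless, there are disjoint Borel sets $A_k\subseteq S$ with $m_0(A_k)=ce^{-k}/s_k$. Let $\nu$ be $m_0$ conditioned on $S\setminus\bigcup_kA_k$. Let $\nu_k\ll\lambda$ be a probability measure on the non-empty open set $\{t_k/2<\psi<t_k\}$, which is disjoint from $S$.

For a measure $\mu$ of mass at most one, write $[\mu]=\mu+(1-\mu(\X))\nu$. Fix $u_0\in(0,1)$ with $\pi_0(u_0)\le1/2$. Define $g_0=m_0$ and, for $0<u\le u_0$ and $k\in\K$,
\[
g_u=[\varphi_um_0],\qquad\varphi_u=\begin{cases}\min\{1,(ue^{l+1})^{-2s_l}\}&\text{on }A_l,\ l\in\K,\\1&\text{elsewhere,}\end{cases}
\]
\[
h_k=[\chi_km_0+t_k^{-1}\nu_k],\qquad\chi_k=\begin{cases}s_k/(cb_k)&\text{on }A_k,\\0&\text{on }A_l,\ l>k,\\1-2/t_k&\text{elsewhere.}\end{cases}
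\]
The last bracket is well defined because $\chi_km_0$ gives mass $1/t_k$ to $A_k$. Let $\M$ consist of $\nu$, the $g_u$ and the $h_k$. The prior $\Pi$ is the image of $d\pi_0$ on $(0,u_0]$ under $u\mapsto g_u$, plus a mass $w_k$ at each $h_k$, with the remaining mass put at $\nu$.

In total variation, $u\mapsto g_u$ is continuous on $[0,u_0]$ and $h_k\to m_0$. Hence $\M$ is compact. Outside $S$ we have $\nu,g_u\le m_0$ and $h_k\le m_0+t_k^{-1}\nu_k$. So $m(\psi)\le m_0(\psi)+R+1$ on $\M$, and the $W_p$-diameter of $\M$ is at most $\Delta$.

\emph{Step 3: proof of i).}
For $t\ge R$, the same domination shows that $\tau_t(m)\le\tau_t(m_0)$ unless $m=h_k$ with $t_k>t$, in which case $\tau_t(m)\le\tau_t(m_0)+1$. By \eqref{eq:weights} these exceptional models have total mass at most $T_0(t)/2$. Both tail bounds in i) follow as soon as $\tau_t(m_0)\le\kappa$. Next,
\[
D_{KL}(m_0\|g_u)\le2c\sum_le^{-l}\log_+(ue^{l+1})\le2c\,eu\sum_{i\ge0}(i+1)e^{-i}\le14cu\le u .
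\]
In the second inequality we summed over all integers, starting from the first $l$ with $ue^{l+1}>1$. Thus $\pi(\eps)\ge\pi_0(\eps)$ for $\eps\le u_0$.

\emph{Step 4: proof of ii).}
Let $E_n$ be the event that $\Pi_n(\{h_k\})\ge1-\theta$ for some $k$. By \eqref{eq:far}, $W_p(h_k,m_0)\ge3/8$. On $E_n$, comparing the risk of a BWB with that of $h_k$ gives
\[
(1-\theta)W_p(\hat m_p^n,h_k)^p\le\theta\Delta^p .
\]
So $W_p(\hat m_p^n,h_k)\le1/8$, and ii) follows.

\emph{Step 5: the effect of one observation in $A_k$.}
Let $n_k=s_kt_k/4\ge1$ and $1\le n\le n_k$. For each $m\in\M$ the ratio $m/m_0$ is constant on $A_k$. If $x_n\in A_k$, the models other than $h_k$ therefore contribute to $Z_n$ the amount
\[
Y_{n,k}=\int_{\M\setminus\{h_k\}}L_{n-1}(m)\frac{m(A_k)}{m_0(A_k)}\,\Pi(dm),
\]
which depends only on $x_1,\dots,x_{n-1}$. By the layer-cake formula and \eqref{eq:tangent},
\[
\int_0^{u_0}\min\{1,(ue^{k+1})^{-2s_k}\}\,d\pi_0(u)\le\int_0^1\pi_0\big(e^{-k-1}z^{-1/(2s_k)}\big)\,dz\le2\pi_ke^{-s_k}.
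\]
The ratio $m(A_k)/m_0(A_k)$ vanishes for $\nu$ and for $h_l$ with $l<k$. It is at most $1$ for $h_l$ with $l>k$. With \eqref{eq:weights} we get $\EE Y_{n,k}\le3\pi_ke^{-s_k}$. Moreover $n_k\sum_{l\ge k}m_0(A_l)\le cb_k/2\le1/4$. Consequently the event
\[
H_{n,k}=\{Y_{n,k}\le12\pi_ke^{-s_k}\}\cap\Big\{x_1,\dots,x_{n-1}\notin\bigcup_{l\ge k}A_l\Big\}
\]
has probability at least $1/2$. Since $1-2/t_k\ge e^{-4/t_k}$, on $H_{n,k}\cap\{x_n\in A_k\}$ we have
\[
w_kL_n(h_k)\ge c_1b_k\pi_k\,\frac{s_k}{cb_k}\,e^{-s_k}\ge\frac{12}\theta\pi_ke^{-s_k}\ge\frac{Y_{n,k}}\theta .
\]
We conclude that
\begin{equation}\label{eq:trigger}
H_{n,k}\cap\{x_n\in A_k\}\subseteq E_n\quad\text{for }n\le n_k .
\end{equation}

\emph{Step 6: proof of iii) and iv).}
Let $E_n'\subseteq E_n$ be the union of the disjoint events in \eqref{eq:trigger} over all $k$ with $n_k\ge n$. Then
\[
\Sigma:=\sum_n\PP(E_n'\mid x_1,\dots,x_{n-1})=\sum_k\sum_{n\le n_k}m_0(A_k)\one_{H_{n,k}} .
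\]
Note that $\lfloor n_k\rfloor m_0(A_k)\ge cb_k/8$. If $\PP(\Sigma\le M)=1/2+\xi$ for some $M<\infty$ and $\xi>0$, then
\[
M\ge\EE\big[\Sigma\one_{\{\Sigma\le M\}}\big]\ge\xi\sum_kcb_k/8=\infty,
\]
which is absurd. Hence $\PP(\Sigma=\infty)\ge1/2$. By L\'evy's conditional Borel-Cantelli lemma, $E_n'$ occurs infinitely often a.s.\ on $\{\Sigma=\infty\}$. As $\Pi_n$ is symmetric in $x_1,\dots,x_n$, the event that $E_n$ occurs infinitely often is invariant under finite permutations of the data. Its probability is $0$ or $1$ by the Hewitt-Savage law, which proves iii). (See \cite{Kallenberg} for both results.)

Finally take $n=\lfloor n_k\rfloor$. Exchanging $x_n$ with $x_i$, $i\le n$, in \eqref{eq:trigger} produces $n$ disjoint subsets of $E_n$, each of probability at least $m_0(A_k)/2$. So $\PP(E_n)\ge cb_k/16$. Since $n_k\to\infty$, iv) follows.
\end{proof}

\subsection{The order of consistency, and comparison with the BMA}

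The tests of different orders are not interchangeable.

\begin{proposition}\label{prop:orders}
Let $\X=\R$, let $m_0$ be uniform on $[0,1]$, and let $0\le r<r'\le p$. There is a prior in $\W_p(\W_p(\R))$ that satisfies the hypotheses of Theorem \ref{thm:main} a) at order $r$, but is not $r'$-consistent even in probability. If $r'=p$, its BMA does not converge to $m_0$ in $W_p$. If $r'=p-1$, its BWB over $\W_p(\R)$ does not converge to $m_0$ in $W_p$.
\end{proposition}

In particular the order $p-1$ in Theorem \ref{thm:main} cannot be lowered. The choice $r=p-1$, $r'=p$ gives a prior whose BWB is consistent while its BMA is not.

\begin{proof}
Take $x_0=0$. Choose $a>0$ with $r+pa<r'$, and $0<\beta<a/p$. For $k\ge1$ let $D_k=2^{\beta k}$, $y_k=2^{k/p}D_k$, and
\[
g_k=(1-2^{-k})m_0+2^{-k}\,\mathrm{Unif}[-1,0],\qquad h_k=(1-2^{-k})m_0+2^{-k}\,\mathrm{Unif}[y_k,2y_k].
\]
Give these models masses proportional to $2^{-ak}$ and $2^{-ak}D_k^{-r'}$, respectively. We have $D_k\lesssim W_p(h_k,m_0)\lesssim D_k$, so $\Pi\in\W_p(\W_p(\R))$. Since $D_{KL}(m_0\|g_k)\le2^{1-k}$, also $\pi(\eps)\gtrsim\eps^a$ for $\eps\le1$.

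Given $t\ge1$, let $k$ be the first index with $(2y_k)^p>t$. At order $r$ we have $T(t)\lesssim2^{-ak}D_k^{r-r'}$. Hence $t^aT(t)\lesssim D_k^{pa+r-r'}\lesssim t^{-\xi}$ for some $\xi>0$, and
\[
\rho(t)\lesssim(T(t)/t)^{1/(1+a)}\lesssim t^{-1-\xi/(1+a)}
\]
is integrable.

Almost surely $L_n(g_k)=L_n(h_k)=(1-2^{-k})^n$, so the posterior is deterministic and $Z_n\lesssim n^{-a}$. For $n=2^k$ we obtain $\Pi_n(\{h_k\})\gtrsim D_k^{-r'}$, which rules out $r'$-consistency. If $r'=p$, the BMA gives mass $\gtrsim y_k^{-p}$ to $[y_k,\infty)$. Its $p$-th moments are then not uniformly integrable, and it cannot converge in $W_p$.

Let $r'=p-1$, so that $p>1$. On the line, $W_p$ is the $L^p(0,1)$ distance between quantile functions $Q_m$. The unique minimizer $z(v)$ of $z\mapsto\int|z-Q_m(v)|^p\Pi_n(dm)$ is non-decreasing in $v$, so it is the quantile function of the BWB. We have $Q_m\ge-1$ on $\M$, and $Q_{h_k}(v)\ge y_k$ for $v>1-2^{-k}$. For such $v$ and $n=2^k$, the first-order condition gives
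\[
(z(v)+1)^{p-1}\ge\Pi_n(\{h_k\})\,(y_k-z(v))_+^{p-1},
\]
whence $z(v)+1\gtrsim y_k/D_k=2^{k/p}$. Integrating over these $v$ yields $W_p(\hat m_p^n,m_0)^p\gtrsim1$ for large $k$.
\end{proof}

\section{Explicit conditions and examples}\label{sec:conditions}

\subsection{Conditions on the model space}

Like \eqref{eq:exp}, the following conditions involve the model space only. The first is elementary, in that it uses only Step 1 of the proof of Theorem \ref{thm:main}. For convex model spaces, such as mixture models, we obtain a characterization.

\begin{corollary}\label{cor:model}
Let $m_0\in\M\subseteq\W_{p,ac}(\X)$. Call a prior on $\M$ \emph{admissible} if it belongs to $\W_p(\W_p(\X))$ and satisfies Assumption \ref{ass}. If every sequence in $\M$ converging weakly to $m_0$ converges in $W_p$, then all admissible priors are a.s.\ $p$-consistent at $m_0$. If $\M$ is convex, the following are equivalent:
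\begin{itemize}
\item[a)] every sequence in $\M$ converging to $m_0$ in total variation converges in $W_p$;
\item[b)] all admissible priors are a.s.\ $p$-consistent at $m_0$;
\item[c)] all admissible priors are $0$-consistent at $m_0$ in probability;
\item[d)] for all admissible priors and all estimators $\hat m^n\in\M$ whose risk $\int W_p(m,\hat m^n)^p\Pi_n(dm)$ is within $1/n$ of its infimum over $\M$, $W_p(\hat m^n,m_0)\to0$ in probability.
\end{itemize}
\end{corollary}

Approximate minimizers are used in d) because $\M$ need not be closed.

\begin{proof}
Given $\kappa$, choose $t\ge1$ with $\tau_t(m_0)<\kappa$, and let $C=\{m\in\M:\tau_t(m)>\kappa\}$. If some setwise neighborhood $U$ misses $C$, then $T$ and $\rho$ vanish on $[t,\infty)$ and Theorem \ref{thm:main} applies. Now $\tau_t$ is $W_p$-continuous. Under the first hypothesis, a weak neighborhood of $m_0$ thus misses $C$. Under a), $C$ is a convex subset of $L^1(\lambda)$ at positive distance from $m_0$. The Hahn-Banach theorem then gives a bounded Borel $f$ with $m(f)\ge m_0(f)+1$ on $C$. This proves the first claim and a) $\Rightarrow$ b).

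Clearly b) implies c). For $\hat m^n$ as in d) and any $\mu\in\M$, the triangle inequality gives
\begin{equation}\label{eq:triangle}
W_p(\hat m^n,\mu)\le2W_p(\Pi_n,\delta_\mu)+n^{-1/p},
\end{equation}
so b) implies d).

Suppose a) fails along a sequence $(m_k)$, and let $\mu_k=(m_k+m_0)/2$. Then
\[
D_{KL}(m_0\|\mu_k)\le\int\frac{(m_0-\mu_k)^2}{\mu_k}\,d\lambda\le\tfrac12\|m_k-m_0\|_{L^1(\lambda)}\to0,
\]
while $\mu_k(\psi)\not\to m_0(\psi)$. Passing to a subsequence, we may assume that these divergences decrease strictly and that $\inf_kW_p(\mu_k,m_0)>0$. We choose weights $w_k$ and times $n_k$ inductively. First take $w_k>0$ so small that
\[
w_k\big(1+W_p(\mu_k,m_0)^p\big)\le2^{-k},\qquad w_kW_p(\mu_k,\mu_l)^p\le2^{-k-n_l}w_l\quad(l<k).
\]
By the law of large numbers, $L_n(\mu_l)/L_n(\mu_k)\to0$ a.s.\ for $l<k$. So we can take $n_k>n_{k-1}$ such that, with probability at least $1-2^{-k}$,
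\[
\sum_{l<k}\frac{w_lL_{n_k}(\mu_l)}{w_kL_{n_k}(\mu_k)}W_p(\mu_l,\mu_k)^p\le2^{-k}.
\]
The same sum over $l>k$ has expectation at most $2^{-k}$, since $L_n(\mu_k)\ge2^{-n}$. The prior proportional to $\sum_kw_k\delta_{\mu_k}$ is therefore admissible, and $W_p(\Pi_{n_k},\delta_{\mu_k})\to0$ in probability. Thus c) fails, and so does d), by \eqref{eq:triangle} with $\mu=\mu_k$.
\end{proof}

\begin{example}
The first hypothesis of Corollary \ref{cor:model} holds in the following cases.
\begin{itemize}
\item $\psi$ is uniformly integrable over $\M$. This covers \eqref{eq:exp}, as well as the Pareto family considered in \cite{RLM}.
\item $\M$ is a location-scatter family of laws of $A\tilde x+b$, where $\tilde x$ has a Lebesgue density on $\R^q$ and a finite $p$-th moment. Indeed, $(A,b)$ stays bounded along any tight sequence. Otherwise, normalizing and passing to the limit would give $A\tilde x+b=0$ a.s.\ with $(A,b)\ne0$. This covers the Gaussian example and the heavy-tailed family of the numerical experiment in \cite{BFRT}.
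\item $\M$ consists of log-concave densities on $\R^q$. For these, weak convergence to a density implies convergence in an exponentially weighted total variation norm \cite[Proposition 2]{CS}.
\end{itemize}
\end{example}

\subsection{Conditions on the prior model average}

For larger model spaces, the tests can be checked on the law $\bar m=\int m\,\Pi(dm)$ of a single observation under the prior. We write $\ell=\log(e+\psi)$.

\begin{corollary}\label{cor:average}
Let Assumption \ref{ass} hold, and let $a,\gamma,c,C>0$.
\begin{itemize}
\item[a)] Suppose $\pi(\eps)\ge c\eps^a$ for small $\eps$. Then $\Pi$ is $p$-consistent in probability if $\bar m(\psi^{1+a})<\infty$, and almost surely if $\bar m(\psi^{1+a}\ell^b)<\infty$ for some $b>a$.
\item[b)] Suppose $\pi(\eps)\ge\exp(-C\eps^{-\gamma})$ for small $\eps$. Then $\Pi$ is $p$-consistent in probability if $\bar m(e^{A\psi^\gamma})<\infty$ for all $A>0$, and almost surely if $\bar m(e^{(\psi\ell^b)^\gamma})<\infty$ for some $b>1$.
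\end{itemize}
These conditions are optimal on $\R^q$, for the posterior as well as for the BWB. Convergence in probability can fail in a) when $\bar m(\psi^s)<\infty$ for all $s<1+a$, and in b) when the moment is finite for one prescribed $A$. Almost sure convergence can fail when $b=a$ in a), and when $b=1$ in b).
\end{corollary}

\begin{proof}
At order $r=p$ we have $T(t)\le\tau_t(\bar m)$ for all $\kappa$ and $U$.

In case a), $t\rho(t)\lesssim(t^a\tau_t(\bar m))^{1/(1+a)}$ for large $t$. This tends to $0$ if $\bar m(\psi^{1+a})<\infty$. By Fubini's theorem, $\bar m(\psi^{1+a}\ell^b)<\infty$ is equivalent to
\begin{equation}\label{eq:fubini}
\int_e^\infty t^a\tau_t(\bar m)\log^bt\,\frac{dt}t<\infty .
\end{equation}
For $b>a$ we also have $\int_e^\infty\log^{-b/a}t\,\frac{dt}t<\infty$. H\"older's inequality with exponents $1+a$ and $(1+a)/a$ then shows that $\rho$ is integrable.

In case b), the first condition gives $\tau_t(\bar m)\le e^{-At^\gamma}$ for large $t$, whatever $A$. Hence $\rho(t)\le\beta/t$ for large $t$, whatever $\beta>0$. The second condition gives $\tau_t(\bar m)\le\exp(-\frac12(t\log^bt)^\gamma)$ for large $t$. Hence $\rho(t)\le1/(t\log^{b'}t)$ for large $t$, for any $b'\in(1,b)$.

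For optimality, apply Theorem \ref{thm:converse} to an $m_0$ with bounded support, so that $\bar m(\psi>t+1)\le\tau_t(\bar m)\le T_0(t)$ for large $t$. It suffices to specify $T_0$ for large $t$. With $\pi_0(\eps)=\eps^a$, the choices
\[
T_0(t)=t^{-a}\qquad\text{and}\qquad T_0(t)=t^{-a}(\log t\,\log\log t)^{-1-a}
\]
give $\rho_0(t)=1/t$ and $\rho_0(t)=1/(t\log t\log\log t)$. In the first case $\bar m(\psi^s)<\infty$ for all $s<1+a$. In the second, \eqref{eq:fubini} holds with $b=a$. With $\pi_0(\eps)=\exp(-C\eps^{-\gamma})$, take $T_0(t)=\exp(-A'(t\log^bt)^\gamma)$, where $b\in\{0,1\}$ and $A'>\max\{A,1\}$. Then $\rho_0(t)\gtrsim1/(t\log^bt)$, and the stated moments are finite.
\end{proof}

\begin{example}
For $\beta$-smooth densities on $\R^q$, the prior mass bound used to obtain contraction rates has the form $\pi(\eps_n^2)\ge e^{-n\eps_n^2}$, with $\eps_n=n^{-\beta/(2\beta+q)}$ up to a power of $\log n$; see \cite{GGV,GV}. It implies the hypothesis of Corollary \ref{cor:average} b) for every $\gamma>q/(2\beta)$. Thus, for any fixed prior with this bound and a sub-Gaussian model average, the posterior, the BWB and the BMA converge a.s.\ in $W_p$ to $m_0\in\W_{p,ac}(\R^q)$, provided $1\le p<4\beta/q$.
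\end{example}

\appendix

\section{Barycenters and moments of order \texorpdfstring{$p-1$}{p-1}}\label{app:bary}

\begin{proof}[Proof of Lemma \ref{lem:bary}]
Write $D=W_p(\hat m_p^n,m_0)$ and $u(m)=W_p(m,m_0)$, and suppose $D>3\delta$. The risk of $\hat m_p^n$ is finite, so $\int u^p\,d\Pi_n<\infty$. Minimality and the triangle inequality give
\[
\int\big(|D-u|^p-u^p\big)\,d\Pi_n\le0 .
\]
On $\{u\le\delta\}$ the integrand is at least $(2D/3)^p-(D/3)^p\ge D\delta^{p-1}/3$. On $\{u>\delta\}$ it is at least $-pDu^{p-1}$, by convexity. Hence $\delta^{p-1}\Pi_n(u\le\delta)\le3p\,I_n^{p-1}(\delta)$. Adding $\delta^{p-1}\Pi_n(u>\delta)\le I_n^{p-1}(\delta)$ yields $\delta^{p-1}\le(3p+1)I_n^{p-1}(\delta)$, contrary to the hypothesis.
\end{proof}

\section{Schwartz' theorem with an integrable weight}\label{app:schwartz}

\begin{proof}[Proof of Lemma \ref{lem:schwartz}]
The set $V^c$ is a finite union of sets $C=\{m:m(f)\ge m_0(f)+c\}$ with $0\le f\le1$ and $c>0$. For $m\in C$,
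\[
m(e^{-cf})\le1-c\,m(f)+c^2/2\le\exp\big(-c\,m_0(f)-c^2/2\big).
\]
Apply Lemma \ref{lem:numerator} with $g=cf$. The resulting supermartingale is a.s.\ bounded, so the law of large numbers gives $\int_C\Phi L_n\,d\Pi\le e^{-nc^2/2+o(n)}$ a.s. Lemma \ref{lem:denominator} with $\alpha=c^2/4$ and $\eps\to0$ shows that $\inf_ne^{nc^2/4}Z_n>0$ a.s. Therefore $\int_C\Phi\,d\Pi_n\to0$ a.s.
\end{proof}

\end{document}
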